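# Sharp High-Probability Generalization Bound of Gradient Descent for Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex models, including many metric learning methods, are commonly trained by gradient descent (GD) with early stopping. Their generalization guarantees depend on a stability parameter $\gamma$ that grows with training time. At confidence $1-\delta$, existing bounds multiply $\gamma$ either by the number of parameters or by $\ln(1/\delta)$, and the second factor is known to be unavoidable for general stable algorithms. In this paper, we show that GD needs neither factor. For bounded, Lipschitz and smooth losses, $n$ samples and a wide range of $\delta$, the generalization gap is at most of order
$$\gamma+n^{-1/4}\sqrt{\gamma\ln(1/\delta)}+\sqrt{\ln(1/\delta)/n}.$$
We first prove a deviation theorem for vector fields on the cube. We then apply it to GD, using the fact that the sensitivity of GD to the sample is governed by one fixed Euclidean seminorm, up to a small error. Finally, we construct smooth losses on which GD attains each of the three terms.

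## 1 Introduction

Training time acts as a regularizer in non-convex learning. The paper *Generalization Bound of Gradient Descent for Non-Convex Metric Learning* [1] quantifies this effect. Consider an $L$-Lipschitz smooth loss with values in $[0,1]$ and $Q$ parameters. Run $T$ steps of GD with learning rates $\alpha_t$ and $\eta$-Lipschitz updates, and put $\gamma=\frac{L^2}{n}\sum_t\eta^{T-t}\alpha_t$. The main theorem of [1] (Theorem 3 there) bounds the generalization gap, with probability $1-\delta$, by a constant times
$$\gamma\,Q\sqrt{\ln(Q/\delta)}+\sqrt{\ln(1/\delta)/n}.\tag{1}$$
GD is also $2\gamma$-uniformly stable. The recent bound of Nguyen-Cung and Nguyen [2, 3] therefore gives the dimension-free rate
$$\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}.\tag{2}$$
To our knowledge, (2) is the best dimension-free guarantee available in this setting. It is optimal over all uniformly stable algorithms [3, 4], so no argument based on uniform stability alone can improve it.

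Our aim is to go below (2) and find the true rate for GD. Write $p\asymp\ln(1/\delta)$. The paper makes three contributions.

1. We prove a deviation theorem for vector fields whose increments are controlled by a fixed positive semidefinite matrix (Theorem 1).

2. We derive a new bound for GD (Theorem 2). For $p\le\sqrt n/\ln n$, it implies the rate $(\gamma+n^{-1/2})\sqrt p$, which removes $Q$ from (1) and a factor $\sqrt p$ from the first term of (2). When $p^3\gamma\le1$ and $p^2\le\sqrt n/\ln n$, it gives the stronger rate in the abstract, whose term linear in $\gamma$ carries no confidence factor.

3. We prove a lower bound for GD with the standard learning rate (Theorem 3). It matches the rate in the abstract up to a universal constant, and it determines the longest safe training time up to an additive constant.

### 1.1 Related work

**High-probability bounds from stability** The classical bound of [5] was improved in [6, 7], and the last factor $\ln n$ was removed in [2, 3]. Dewasurendra [4] and [3] give matching lower bounds for general stable algorithms. The recursion that establishes stability of gradient methods comes from [8] and is also used in [1].

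**Concentration of the learned parameters** Both [1] and [9] apply uniform convergence on a ball that contains the output with high probability. The result of [9] is dimension-free with $\sqrt p$ dependence, but concerns linear predictors. For nonlinear models, covering the ball produces the factor $Q$ in (1). Our proof does not cover the parameter space.

**Origins of the techniques** Conditioning on a double sample is classical and is used for stability in [2]. That paper counts fixed points of a random map on the discrete cube, and our injectivity step is a continuous relative of that count. Our change of variables is modeled on Ramer's formula for Gaussian measures [10], and we use a localization argument in the style of [11]. The additional ingredients are a monotone correction to the change of variables and a rounding step that exploits smoothness. In the lower bound, the idea of reacting to a rare, uniquely large feature comes from [4], and one construction uses the tensor feature map of [12].

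## 2 Preliminaries

### 2.1 Notation

Let $z_1,\dots,z_n$ be i.i.d., with $n\ge3$, and let $r(z,w)$ be the measurable loss of $w\in\mathbb R^Q$ on $z$. The test error is $R(w)=\mathbb E\,r(z,w)$ and the training error is $R_n(w)=\frac1n\sum_ir(z_i,w)$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive semidefinite (PSD) matrix $A$, let $\|y\|_A^2=y^\top Ay$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Definitions

**Definition 1.** A loss is *$(M,L,\beta)$-regular* if every $r(z,\cdot)$ maps $\mathbb R^Q$ into $[0,M]$, is $L$-Lipschitz, and has a $\beta$-Lipschitz gradient.

**Definition 2.** For $\theta\in(0,1]$, let $\varphi(t)=\theta\ln\cosh(t/\theta)$ and $\psi(t)=\varphi'(t)=\tanh(t/\theta)$. Let $\xi\in\mathbb R^n$ have i.i.d. coordinates with density $f\propto e^{-\varphi}$. The vector $x=\psi(\xi)$, computed coordinatewise, is a vector of *$\theta$-soft signs*.

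The vector $\varepsilon=\operatorname{sign}(\xi)$ is uniform on $\{\pm1\}^n$ and independent of $|\xi|=(|\xi_i|)_i$. Since $|t|-\theta\ln2\le\varphi(t)\le|t|$, we have
$$\tfrac14e^{-|t|}\le f(t)\le\tfrac12,\qquad \mathbb E\,\psi'(\xi_i)\le1,\qquad\mathbb E(1-|x_i|)\le\theta\ln2.\tag{3}$$

## 3 Generalization via soft signs

This section states the deviation theorem and then applies it to GD. All proofs are in Appendix B.

### 3.1 Deviation theorem

**Theorem 1. (Deviation Theorem)** Let $x=\psi(\xi)$ be $\theta$-soft signs and let $1\le p\le\sqrt n$. Let $A$ be a PSD matrix with $A_{ii}\le k/n$, let $b:[-1,1]^n\to[-\ell,\ell]^n$ be Lipschitz, and let $E\subseteq[-1,1]^n$ be measurable. Suppose that:

(a) $n\ell^2\le p$, $\ kn\ell^2\le p^2$, and $\min\{k,k^2/(n\theta)\}\le p$;

(b) for all $x\in E$ and $x'\in[-1,1]^n$,
$$\|b(x)-b(x')\|_\infty\le\frac1{200}\Big(\frac{\|x-x'\|_A}{\sqrt n}+\frac{\|x-x'\|_1}{n}\Big);$$

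(c) at almost every point there are vectors $u_i,v_j$ with $\partial_jb_i=\langle u_i,v_j\rangle$ and $\max_i\|u_i\|\max_j\|v_j\|\le p/n$.

Then there is an event $\mathcal G$, determined by $|\xi|$, such that $\mathbb P[\mathcal G]\ge4/5$ and
$$\mathbb P\big[\mathcal G,\ x\in E,\ \langle x,b(x)\rangle>C_*p\big]\le3e^{-p},$$
where $C_*$ is a universal constant.

The proof compares $\xi\mapsto\xi+Ax-b(x)$ with $\xi\mapsto\xi+Ax$. The term $Ax$ makes the first map injective on the relevant set, and its effect on volume nearly cancels in the comparison. Constant probability is enough for $\mathcal G$ because $\mathcal G$ is independent of the signs.

### 3.2 Generalization of the gradient descent algorithm

#### 3.2.1 Settings

The loss is $(M,L,\beta)$-regular. The initial point $w_0$, the rates $\alpha_t>0$ and an optional differentiable regularizer $\Omega$ are fixed in advance. GD computes
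$$w_t=\frac1n\sum_{i=1}^nG_t(z_i,w_{t-1}),\qquad G_t(z,w)=w-\alpha_t\nabla r(z,w)-\alpha_t\nabla\Omega(w).$$
Let $\mu\in(0,\beta]$ be such that every $G_t(z,\cdot)$ is $\eta_t$-Lipschitz with $\eta_t=1+\mu\alpha_t$. When $\Omega=0$, the choice $\mu=\beta$ is always valid, and it is the estimate of $\eta$ given in [1]. Define
$$K_T=\sum_{t=1}^T\alpha_t\prod_{s=t+1}^T\eta_s,\qquad\gamma=\frac{L^2K_T}{n},\qquad\tau=\frac{\beta\ln n}{\mu\sqrt n}.$$
Here $K_T$ and $L$ correspond to $C_2$ and $L_1L_l$ in [1].

#### 3.2.2 Sensitivity of $w_T$

Fix $n$ pairs $(z_i^+,z_i^-)$. For $x\in[-1,1]^n$, let $w_t(x)$ be the iterates obtained when $z_i^\pm$ has weight $(1\pm x_i)/(2n)$. Write $w(x)=w_T(x)$.

**Lemma 1.** There are a PSD matrix $H$ with $H_{ii}\le1$ and a continuous function $\kappa\ge0$ such that, for all $x,x'\in[-1,1]^n$,
$$\|w(x)-w(x')\|\le\frac\gamma L\min\big\{\|x-x'\|_1,\ \|x-x'\|_H+\kappa(x)\|x-x'\|_1\big\}.\tag{4}$$
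If $x$ has independent centered coordinates and $p\ge1$, then $\mathbb P[\kappa(x)>C\tau\sqrt p]\le e^{-p}$.

The first bound in (4) is ordinary stability. The second holds because the most strongly amplified perturbations enter early, while the trajectory is still close to a fixed path.

#### 3.2.3 Application of the deviation theorem

**Theorem 2.** Let $\delta\in(0,1)$ and $p=\ln(22/\delta)$, and suppose $p\tau\le1$. With probability at least $1-\delta$,
$$|R(w_T)-R_n(w_T)|\le C\Big(\gamma+\frac{\sqrt{\gamma Mp}}{n^{1/4}}+M\sqrt{\frac pn}+\gamma\sqrt p\,\Delta\Big),\tag{5}$$
where
$$\Delta=\min\Big\{1,\ \big(\beta\gamma\sqrt p/L^2\big)^{1/5}+\sqrt{p\tau}\Big\}.$$

**Corollary 1.** The right side of (5) is always at most $C(\gamma+M/\sqrt n)\sqrt p$. If also $p^3\beta\gamma\le L^2$ and $p^2\tau\le1$, it is at most a universal constant times
$$\gamma+\frac{\sqrt{\gamma Mp}}{n^{1/4}}+M\sqrt{\frac pn}\ \le\ 2\Big(\gamma+\frac{Mp}{\sqrt n}\Big).\tag{6}$$

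Both claims follow from the AM–GM inequality, using $\Delta\le1$ and $\Delta\le2/\sqrt p$ respectively. The bound depends on the main factors as follows.

1) $Q$: The number of parameters does not appear. For example, the SMILE classifier of [1] is a signed sum of $m$ Gaussian bumps. On unit-norm inputs its loss is regular with $M,L=O(m)$ and $\beta=O(m^2)$. For a fixed initialization, its guarantee is therefore independent of the feature dimension, whereas $Q$ is quadratic in that dimension.

2) $\delta$: Under the conditions of (6), the gap is $O(\gamma)$ once $\gamma\ge Mp/\sqrt n$. This improves (2) by the full factor $\ln(1/\delta)$. For instance, take $M=L=\beta=\mu=1$, $\gamma=n^{-1/3}$ and $p=n^{1/9}$. Then (6) has order $n^{-1/3}$, while (2) has order $n^{-2/9}$.

3) $T$: A union bound replaces $p$ by $\ln(22T/\delta)$ and covers every data-dependent stopping time $t\le T$. Within the range of (6), this leaves the term linear in $\gamma$ unchanged.

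## 4 Smooth losses that attain the bound

In this section $M=L=\beta=\mu=1$, $\Omega=0$ and $\alpha_t=1/\beta=1$, so that $\gamma=(2^T-1)/n$.

**Theorem 3.** There are universal constants $c,p_0>0$ with the following property. Let $T\ge3$ and $p_0\le p=\ln(22/\delta)\le\sqrt n$. Then there are a dimension $Q$, an initial point, a distribution and a $(1,1,1)$-regular loss such that, with probability greater than $\delta$,
$$R(w_T)-R_n(w_T)\ge c\min\Big\{1,\ \gamma+\frac{\sqrt{\gamma p}}{n^{1/4}}+\sqrt{\frac pn}+\gamma^2p\Big\}.$$

Let $\epsilon^*(n,T,\delta)$ be the smallest number that bounds the absolute gap with probability at least $1-\delta$ for all such problems. Combining Corollary 1 with Theorem 3 gives the following.

**Corollary 2.** Let $T\ge3$ and $p_0\le p\le\sqrt n/\ln n$.

(i) If $p^3\gamma\le1$ and $p^2\le\sqrt n/\ln n$, then
$$\epsilon^*\asymp\gamma+n^{-1/4}\sqrt{\gamma p}+\sqrt{p/n}.$$

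(ii) For a sufficiently small fixed $\epsilon>0$ and all large $n$, the largest $T$ with $\epsilon^*\le\epsilon$ equals $\log_2n-\frac12\log_2p+O_\epsilon(1)$.

By comparison, (2) certifies only $\log_2n-\log_2p+O_\epsilon(1)$ steps.

## 5 Conclusion

GD on smooth non-convex losses has a lighter generalization tail than uniform stability can certify. Our bound is dimension-free and is optimal up to constants in the range of Corollary 2(i). Two questions remain open. For $\gamma^{-1/3}\ll p\ll\gamma^{-2}$, the upper bound contains $(\gamma^2p)^{3/5}$ while the lower bound contains $\gamma^2p$, and we have not closed this gap. In addition, Theorem 2 does not cover $p>1/\tau$, where (2) still applies.

## Broader Impact

The results are mathematical. They may inform stopping rules in applications that require a very small probability of failure.

## A Preliminaries

**Lemma A.1.** [13] A sum $Y$ of $n$ independent centered Euclidean vectors of norm at most 1 satisfies $\mathbb P[\|Y\|\ge t]\le2e^{-t^2/(2n)}$. Consequently, $(\mathbb E\|Y\|^p)^{1/p}\le C\sqrt{np}$ for $p\ge1$.

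**Lemma A.2.** [14] Let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$. With probability at least $9/10$, $\#\{i:U_i\le t\}\le10nt$ for all $t>0$.

**Lemma A.3.** [15, Theorem 3.26], [16] Let the $\xi_i$ be independent and let $\mathcal K\subset\mathbb R^n$ be compact, with $\|s\|\le\varrho$ on $\mathcal K$. Suppose $g(\xi_i,t)$ is 2-Lipschitz in $t$, vanishes at $t=0$, and for each $t$ lies in a fixed interval of length $2|t|$. Put $Z=\sup_{s\in\mathcal K}\sum_i[g(\xi_i,s_i)-\mathbb Eg(\xi_i,s_i)]$. With probability at least $1-e^{-p}$,
$$Z\le4\,\mathbb E\sup_{s\in\mathcal K}\langle\varepsilon,s\rangle+4\varrho\sqrt p,$$
where $\varepsilon$ is a vector of uniform signs. This is the functional Hoeffding inequality combined with symmetrization and contraction.

**Lemma A.4.** [17] A Lipschitz map $\Psi:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. If it is injective on a measurable set $U$, then $\int_Uq(\Psi)\,|\det D\Psi|\le\int q$ for every measurable $q\ge0$.

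**Lemma A.5.** [18] Every bounded 1-Lipschitz function on a Euclidean space is uniformly within $1/10$ of a 1-Lipschitz function whose gradient is $C$-Lipschitz, with $C$ independent of the dimension.

## B Proofs of theorems and lemmas

### B.1 Proof of Theorem 1

Write $D=\operatorname{diag}(\psi'(\xi_i))$ and $\bar d=\mathbb ED_{ii}\le1$.

**(1) Define $\mathcal G$.** Let
$$Y=\ln\det(I+AD)-\ln\det(I+\bar dA).$$
The first determinant is affine in each of the independent variables $D_{ii}$. Hence $\mathbb Ee^Y=1$ and $\mathbb EY_+\le1$. Also $Y\ge-\operatorname{tr}A\ge-k$.

Write $\det(I+AD)=\det(I+\sum_iD_{ii}a_ia_i^\top)$ with $a_i=A^{1/2}e_i$, and replace the $D_{ii}$ by $\bar d$ one at a time. Given the other entries, the log-determinant equals a constant plus $\ln(1+qD_{ii})$, where $0\le q\le\|a_i\|^2\le k/n$. Since $D_{ii}\le1/\theta$,
$$\mathbb E\ln(1+qD_{ii})\ge q\bar d-\frac{q^2}{2\theta}\ge\ln(1+q\bar d)-\frac{k^2}{2n^2\theta}.$$
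Thus $\mathbb EY\ge-\min\{k,k^2/(n\theta)\}\ge-p$, and $\mathbb EY_-\le2p$.

Let $\mathcal G$ be the event that $Y\ge-20p$ and $\#\{i:|\xi_i|\le t\}\le10nt$ for all $t>0$. It depends only on $|\xi|$. Since $\mathbb P[|\xi_i|\le t]\le t$, Markov's inequality and Lemma A.2 give $\mathbb P[\mathcal G]\ge4/5$.

On $\mathcal G$, every nonincreasing $g\ge0$ satisfies $\sum_ig(|\xi_i|)\le10n\int_0^\infty g$. Apply this to $\psi'$ and to $\omega_t(s)=\psi(s+t)-\psi(s-t)$, both of which are even and decreasing on $[0,\infty)$. We get
$$\operatorname{tr}D\le10n,\qquad\sum_i\omega_t(\xi_i)\le20nt.\tag{7}$$

For $\xi\in\mathcal G$ and any $\xi'\in\mathbb R^n$, put
$$h=\xi-\xi',\qquad y=\psi(\xi)-\psi(\xi'),\qquad\mathcal E=\langle h,y\rangle+\|y\|_A^2.$$
Each $h_iy_i$ is nonnegative. Separating the cases $|h_i|\le t$ and $|h_i|>t$ gives $|y_i|\le\omega_t(\xi_i)+h_iy_i/t$. Summing over $i$ and optimizing over $t$,
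$$\|y\|_1\le9\sqrt{n\mathcal E}.\tag{8}$$

**(2) Prove injectivity.** Let $\Psi_0(\xi)=\xi+A\psi(\xi)$ and $\Psi(\xi)=\Psi_0(\xi)-b(\psi(\xi))$. The map $\Psi_0$ is injective because $\psi$ is strictly increasing and $A$ is PSD. It is onto by Brouwer's theorem, and its Jacobian determinant is at least 1. It is therefore a diffeomorphism.

Let $U=\mathcal G\cap\{\psi(\xi)\in E\}$. Suppose $\xi\in U$ and $\Psi(\xi)=\Psi(\xi')$. Then $h+Ay=b(\psi(\xi))-b(\psi(\xi'))$. Taking the inner product with $y$ and using (b) and (8),
$$\mathcal E\le9\sqrt{n\mathcal E}\cdot\frac{10}{200}\sqrt{\mathcal E/n}=0.45\,\mathcal E.$$
Hence $\mathcal E=0$ and $\xi=\xi'$. Thus $\Psi$ is injective on $U$.

**(3) Bound the Jacobian.** Fix a point of $U$ at which $b$ is differentiable and (c) holds. Let $J$ be the Jacobian matrix of $b$, and put $S=D^{-1}+A$ and $W=S^{-1/2}JS^{-1/2}$. Then
$$\det D\Psi=\det(I+AD)\det(I-W).$$
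By Cauchy–Schwarz and (7), $\|y\|_1\le\sqrt{10n}\,\|y\|_S$ for every vector $y$. So (b) implies that each row $J_i$ satisfies $\|S^{-1/2}J_i\|\le1/(40\sqrt n)$. Since $S^{-1}\preceq D$,
$$\|W\|_F\le\|D^{1/2}JS^{-1/2}\|_F\le\frac{\sqrt{10n}}{40\sqrt n}<\frac12.$$
By (c), Cauchy–Schwarz and $S^{-1}\preceq D$ again,
$$|\operatorname{tr}W|\le\Big(\sum_iD_{ii}\|u_i\|^2\Big)^{1/2}\Big(\sum_jD_{jj}\|v_j\|^2\Big)^{1/2}\le10p.$$
For $j\ge2$ we have $|\operatorname{tr}W^j|\le\|W\|_F^j$, so the logarithmic series gives $\det(I-W)\ge e^{-10p-1}$. Therefore, almost everywhere on $U$,
$$\det D\Psi\ge e^{-31p}\det(I+\bar dA).$$

**(4) Change variables.** Let $f_n$ be the density of $\xi$, and put $q=f_n\circ\Psi_0^{-1}$. Then $\int q=\mathbb E\det(I+AD)=\det(I+\bar dA)$. From now on take $\xi'=\Psi_0^{-1}(\Psi(\xi))$. Lemma A.4 gives
$$\mathbb E\big[1_U\,f_n(\xi')/f_n(\xi)\big]\le e^{31p}.$$
By Markov's inequality, on $U$ and outside an event of probability $e^{-p}$,
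$$\sum_i\big[\varphi(\xi_i)-\varphi(\xi'_i)\big]\le32p.\tag{9}$$

Write $b=b(x)$. The definition of $\xi'$ says that $h+Ay=b$. By (8), $\mathcal E=\langle b,y\rangle\le9\ell\sqrt{n\mathcal E}$, and hence $\mathcal E\le81n\ell^2\le81p$.

Define the nonnegative convex function
$$V(s)=\sum_i\big[\varphi(\xi_i+s_i)-\varphi(\xi_i)-x_is_i\big].$$
Convexity of $\varphi$ gives $V(s)\le\langle s,\psi(\xi+s)-\psi(\xi)\rangle$. Thus $V(-h)\le\langle h,y\rangle\le81p$, and (7) gives $V(b)\le20n\ell^2\le20p$.

The left side of (9) equals $\langle x,h\rangle-V(-h)$. With $s^*=Ay/2=(b-h)/2$, we conclude that
$$\langle x,b\rangle\le113p+2\langle x,s^*\rangle,\qquad V(s^*)\le51p.\tag{10}$$
Moreover, $s^*$ belongs to the fixed ellipsoid $\mathcal K=\{A^{1/2}\zeta:\|\zeta\|\le5\ell\sqrt n\}$.

**(5) Bound the correction term.** By (a), every $s\in\mathcal K$ has $\|s\|_\infty\le5\ell\sqrt k\le5p/\sqrt n\le5$, and
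$$\mathbb E\sup_{s\in\mathcal K}\langle\varepsilon,s\rangle\le5\ell\sqrt{nk}\le5p.$$
For $|t|\le5$, (3) gives $\mathbb E\psi'(\xi_i+t)\ge\frac14e^{-6}\int_{-1}^1\psi'\ge c$. By Taylor's formula, $\mathbb EV(s)\ge c_1\|s\|^2$ on $\mathcal K$ for a universal $c_1>0$.

Choose $\varrho=C\sqrt p$ so large that $c_1\varrho^2>71p+4\varrho\sqrt p$. Apply Lemma A.3 twice on $\mathcal K\cap\{\|s\|\le\varrho\}$. Outside an event of probability $2e^{-p}$, every $s$ in this set satisfies
$$\langle x,s\rangle\le20p+4\varrho\sqrt p,\qquad V(s)\ge c_1\|s\|^2-20p-4\varrho\sqrt p.$$
The convex set $\mathcal K\cap\{V\le51p\}$ then contains 0 but no point of norm $\varrho$. Hence $\|s^*\|<\varrho$, and so $\langle x,s^*\rangle\le Cp$. Together with (10), this proves the theorem. □

### B.2 Proof of Lemma 1

Define
$$a_i(w)=\tfrac12\big[r(z_i^-,w)-r(z_i^+,w)\big],\qquad\Gamma_x(w)=\frac1n\sum_ix_ia_i(w).$$
Each $a_i$ is $L$-Lipschitz and $\beta$-smooth, and $|a_i|\le M/2$.

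The update with weights $x$ is a convex combination of maps $G_t(z,\cdot)$, so it is $\eta_t$-Lipschitz. The updates for $x$ and $x'$ differ by $\alpha_t\nabla\Gamma_{x-x'}$. With $P_t=\prod_{s\le t}\eta_s$, induction gives
$$\|w_t(x)-w_t(x')\|\le\sum_{s\le t}\frac{\alpha_sP_t}{P_s}\big\|\nabla\Gamma_{x-x'}(w_{s-1}(x))\big\|.\tag{11}$$
Since $\|\nabla\Gamma_y\|\le L\|y\|_1/n$, the first bound in (4) follows.

Let $\bar w_t=w_t(0)$ and $\pi_t=\alpha_tP_T/(P_tK_T)$, so that $\sum_t\pi_t=1$. Set
$$H_{ij}=\frac1{L^2}\sum_t\pi_t\langle\nabla a_i(\bar w_{t-1}),\nabla a_j(\bar w_{t-1})\rangle,\qquad\kappa(x)=\sum_t\pi_t\min\Big\{2,\frac\beta L\|w_{t-1}(x)-\bar w_{t-1}\|\Big\}.$$
In (11) with $t=T$, replacing each $w_{s-1}(x)$ by $\bar w_{s-1}$ costs at most $(\gamma/L)\kappa(x)\|x-x'\|_1$. By Cauchy–Schwarz, the remaining sum is at most $(\gamma/L)\|x-x'\|_H$. This proves (4).

For the tail bound, note that $\mu\alpha_s/P_s=1/P_{s-1}-1/P_s$. Apply (11) to the pair $(0,x)$ and use Lemma A.1. The $L^p$ norm of $\frac\beta L\|w_t(x)-\bar w_t\|$ is then at most $C\sigma(P_t-1)$, where $\sigma=(\beta/\mu)\sqrt{p/n}$.

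The weight $\pi_t$ is the relative length of $[1/P_t,1/P_{t-1}]$ in $[1/P_T,1]$, and $P_{t-1}\le1/u$ for $u$ in that subinterval. The function $g(u)=\min\{1,\sigma(1/u-1)\}$ is nonincreasing. Therefore
$$\|\kappa(x)\|_{L^p}\le\frac{C}{1-1/P_T}\int_{1/P_T}^1g\le C\int_0^1g=C\sigma\ln(1+1/\sigma)\le C\tau\sqrt p,$$
where the last step uses $\sigma\ge n^{-1/2}$. Markov's inequality completes the proof. □

### B.3 Proof of Theorem 2

Let $\Lambda$ be the expression in parentheses in (5). Note that $p\le1/\tau\le\sqrt n$.

**(1) Reduce to the cube.** Draw $2n$ i.i.d. points $z_i^\pm$ and independent uniform signs $\varepsilon$. Train on $(z_i^{\varepsilon_i})_i$. The other $n$ points form an independent sample. By Hoeffding's inequality, their average loss is within $M\sqrt{p/n}$ of $R(w(\varepsilon))$, except with probability $2e^{-p}$. This average exceeds the training error by exactly $2\Gamma_\varepsilon(w(\varepsilon))$.

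It therefore suffices to show, for fixed pairs, that
$$\mathbb P[\Gamma_\varepsilon(w(\varepsilon))>C\Lambda]\le10e^{-p},\tag{12}$$
and the same for $-\Gamma$. The argument below uses only Lemma 1 and the regularity of the $a_i$. It applies equally with $-a_i$ in place of $a_i$ and the same map $w(\cdot)$.

**(2) Define the vector field.** Let $\bar\kappa=C\tau\sqrt p$ be the threshold in Lemma 1, and let $E=\{\kappa\le\bar\kappa\}$. For a small universal $c_0\in(0,1)$, put
$$v(x)=w(x)+\frac1\beta\nabla\Gamma_x(w(x)),\qquad\lambda=\frac{c_0p}{n\Lambda},\qquad b_i(x)=\lambda a_i(v(x)),$$
$$\ell=\lambda M,\qquad k=(p\gamma/\Lambda)^2,\qquad A=\frac knH.$$
Set $\theta=N/n$, where $N=1$ if $\Delta=1$ and $N=p/\Delta^4$ otherwise. In the second case $\Delta^2\ge p\tau$, so
$$Np\le\tau^{-2}\le n.\tag{13}$$
In particular, $\theta\le1$.

**(3) Verify the hypotheses of Theorem 1.** The last three terms of $\Lambda$ give, respectively,
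$$kn\ell^2\le\frac{p^4\gamma^2M^2}{n\Lambda^4}\le p^2,\qquad n\ell^2\le\frac{p^2M^2}{n\Lambda^2}\le p,\qquad k\le\frac p{\Delta^2}.$$
Thus $k\le p$ if $\Delta=1$, and $k^2/N\le p$ otherwise. This is (a).

A gradient ascent step of size $1/\beta$ increases $a_i$ by at least $\|\nabla a_i\|^2/(2\beta)$. Hence $\|\nabla a_i\|\le L_0:=\min\{L,\sqrt{2\beta M}\}$. With $y=x-x'$, smoothness gives
$$\|v(x)-v(x')\|\le2\|w(x)-w(x')\|+\frac{L_0\|y\|_1}{\beta n}.$$
So $v$ and $b$ are Lipschitz. Condition (c) holds with $u_i=\lambda\nabla a_i(v(x))$ and $v_j=\partial_jv(x)$, because the product of their norms is at most $2\lambda(\gamma+M/n)\le p/n$.

For $x\in E$, (4) gives
$$\|b(x)-b(x')\|_\infty\le2c_0\frac{\|y\|_A}{\sqrt n}+2c_0\,\frac{p\gamma\bar\kappa+pM/n}{\Lambda}\cdot\frac{\|y\|_1}n.$$
Since $p\tau\le\Delta$, we have $p\gamma\bar\kappa\le C\gamma\sqrt p\,\Delta\le C\Lambda$. Also $pM/n\le\Lambda$. So (b) holds when $c_0$ is small enough.

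Let $x=\psi(\xi)$ be $\theta$-soft signs with $\operatorname{sign}(\xi)=\varepsilon$. Since $\langle x,b(x)\rangle=n\lambda\Gamma_x(v(x))$, Theorem 1 and Lemma 1 yield
$$\mathbb P\big[\mathcal G,\ \Gamma_x(v(x))>C_*\Lambda/c_0\big]\le4e^{-p}.\tag{14}$$

**(4) Round the soft signs.** Let $\rho=\|w(\varepsilon)-w(x)\|$ and $g=\|\nabla\Gamma_x(w(x))\|$. Smoothness and the Lipschitz property give
$$\Gamma_x(v(x))\ge\Gamma_x(w(x))+\frac{g^2}{2\beta},\qquad\Gamma_x(w(\varepsilon))\le\Gamma_x(w(x))+\min\Big\{L\rho,\ g\rho+\frac{\beta\rho^2}2\Big\}.$$
Since $g\rho\le g^2/(2\beta)+\beta\rho^2/2$, it follows that
$$\Gamma_x(w(\varepsilon))\le\Gamma_x(v(x))+\min\{L\rho,\beta\rho^2\}.\tag{15}$$

Call $\varepsilon$ *typical* if $\kappa(\varepsilon)\le\bar\kappa$ and $\|\varepsilon\|_H^2\le Cnp$. By Lemmas 1 and A.1, this fails with probability at most $2e^{-p}$.

Condition on a typical $\varepsilon$. The vector $\varepsilon-x$ has independent coordinates $\varepsilon_i(1-|x_i|)$. By (3),
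$$\mathbb E\|\varepsilon-x\|_1\le N,\qquad\mathbb E\|\varepsilon-x\|_H^2\le N+\theta^2\|\varepsilon\|_H^2\le N+CN^2p/n.$$
If $\Delta=1$, then (4) gives $L\,\mathbb E\rho\le\gamma$. If $\Delta<1$, then (13) gives $N^2p/n\le N$ and $\bar\kappa N\le C\sqrt N$. Applying (4) at the base point $\varepsilon$, we get $\mathbb E\rho\le C\gamma\sqrt N/L$. Since $\Delta^5\ge\beta\gamma\sqrt p/L^2$ in this case,
$$\beta(\mathbb E\rho)^2\le\frac{C\beta\gamma^2p}{L^2\Delta^4}\le C\gamma\sqrt p\,\Delta.$$
In both cases, Markov's inequality gives $\min\{L\rho,\beta\rho^2\}\le C\Lambda$ with conditional probability at least $9/10$.

Given $\varepsilon$, the variable $\Gamma_x(w(\varepsilon))$ has mean $\mathbb E|x_1|\cdot\Gamma_\varepsilon(w(\varepsilon))$, where $\mathbb E|x_1|\ge0.3$ by (3). Its variance is at most $M^2/(4n)$. It is therefore within $2M/\sqrt n$ of its mean with conditional probability at least $15/16$. Finally, $\mathcal G$ has conditional probability at least $4/5$, since it is independent of $\varepsilon$.

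These three events hold together with conditional probability greater than $1/2$. If $\Gamma_\varepsilon(w(\varepsilon))>C'\Lambda$ for a large enough universal $C'$, then by (15) they imply the event in (14). Hence
$$\mathbb P\big[\varepsilon\text{ typical},\ \Gamma_\varepsilon(w(\varepsilon))>C'\Lambda\big]\le8e^{-p}.$$
This proves (12). The total failure probability is $22e^{-p}=\delta$. □

### B.4 Proof of Theorem 3

We first show that GD can compute a smooth function of the sample mean, and then choose that function in several ways.

#### B.4.1 Computing a function of the sample mean

**Lemma B.1.** Let $T\ge3$, let $z$ have a symmetric distribution on the unit ball of $\mathbb R^d$, and put $X=\frac1n\sum_iz_i$. Let $F:\mathbb R^d\to\mathbb R^m$ satisfy $\|F\|\le1$, $\|DF\|\le C_02^T$ and $\operatorname{lip}(DF)\le C_04^T$. Let $B_z$ be symmetric matrices with $\|B_z\|\le1$ and $\mathbb EB_z=0$. Put
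$$\Xi=\frac1n\sum_i\langle F(X),B_{z_i}F(X)\rangle.$$
Then there are a $(1,1,1)$-regular loss and an initial point such that $R(w_T)-R_n(w_T)\ge c'\,\Xi$ whenever $\|F(X)\|=1$ and $\Xi\ge0$. The constant $c'>0$ depends only on $C_0$.

*Proof.* Let $a>0$ be small in terms of $C_0$. Define $\rho$ by $2^{T-2}(\sqrt{25+a^2}-4)\rho=1/2$, so that $\rho\le2^{1-T}\le1/4$. Let
$$g(s)=\begin{cases}\min\{s/2,\rho\}&0\le s\le5\rho,\\ \min\{s-4\rho,\ 1/4,\ (4\rho+1-s)_+\}&s\ge5\rho.\end{cases}$$
This function is continuous. Write $w=(u,y)$, with $u\in\mathbb R^d$ and $y=(y^0,v)\in\mathbb R\times\mathbb R^m$, and let $e_0=(1,0)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 near 0 and is supported in $(-1,1)$. Define
$$\begin{aligned}r(z,w)={}&\frac34-\int_0^{\|y\|}g-\frac18\sin\langle u,z\rangle-a\rho\,\chi\Big(\frac{\|y-4\rho e_0\|}\rho\Big)\langle F(8u),v\rangle\\&-a\,\chi\big(8(\|y\|-4\rho-\tfrac12)\big)\langle v,B_zv\rangle.\end{aligned}$$

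The integral lies in $[0,1/2]$ and has gradient norm at most $1/4$. At $s=\|y\|$, its Hessian has eigenvalues $g'(s)$ and $g(s)/s$ almost everywhere. These are at most 1 in absolute value, and at most $2/3$ on the supports of the last two terms. The sine term involves only $u$, and its value, gradient and Hessian are bounded by $1/8$. The last two terms have value, gradient and Hessian of size $O((1+C_0)a)$. For the term containing $F$, this uses $\|v\|\le\rho\le2^{1-T}$ on its support. So the loss is $(1,1,1)$-regular for small $a$.

Start at $u_0=0$ and $y_0=3\rho e_0$. Direct computation gives
$$u_1=X/8,\qquad y_1=4\rho e_0,\qquad y_2=(5\rho,\ a\rho F(X)).$$
Suppose $\|F(X)\|=1$. By induction, for $2\le t\le T-1$ we have $\rho<\|y_t\|-4\rho\le1/4$ and the last two terms vanish near $w_t$. The next step therefore doubles $\|y_t\|-4\rho$ and preserves the direction of $y_t$. Hence $\|y_T\|=4\rho+1/2$, and $v_T$ is a multiple of $F(X)$ with $\|v_T\|\ge a/11$. The last term of the loss contributes $a\|v_T\|^2\,\Xi$ to the gap.

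The only other term that depends on $z$ is the sine, which has population mean zero by symmetry. The sequence $u_t$ is gradient ascent with step 1 on the $\frac18$-smooth function $\frac1{8n}\sum_i\sin\langle u,z_i\rangle$, starting from the value 0. This term therefore contributes a nonnegative amount to the gap. □

We also use two observations.

*Separated sets.* Suppose the sets $E_1,\dots,E_m\subset\mathbb R^d$ are at mutual distance at least $c2^{-T}$. Rescale this distance to 1. Apply Lemma A.5 to $\min\{1,\operatorname{dist}(\cdot,E_j)\}$, and compose with a smooth $[0,1]$-valued cutoff equal to 1 below $0.1$ and to 0 above $0.2$. The resulting functions $F_j$ have disjoint supports, and $F_j=1$ on $E_j$. Thus $F=(F_j)_j$ satisfies Lemma B.1 with a universal $C_0$. Take $B_z=\operatorname{diag}(h_j(z))$ with odd functions $|h_j|\le1$. Then
$$X\in E_j\ \Longrightarrow\ \|F(X)\|=1\ \text{ and }\ \Xi=\frac1n\sum_ih_j(z_i).\tag{16}$$

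*A unique winner.* Let $Y_1,\dots,Y_m$ be i.i.d., with $q=\mathbb P[Y_1\ge t]\in(0,1/2]$ and $m=\lceil1/q\rceil$. For $h\ge0$, the probability that one $Y_j$ is at least $t+h$ and all the others are below $t$ equals
$$m\,\mathbb P[Y_1\ge t+h]\,(1-q)^{m-1}\ \ge\ \frac{\mathbb P[Y_1\ge t+h]}{4q}.\tag{17}$$

#### B.4.2 The four terms

Put $\gamma_0=\min\{\gamma,p^{-1/2}\}$, so that $n\gamma_0\le2^T$. It suffices to attain a constant multiple of the largest of
$$\sqrt{p/n},\qquad\gamma_0,\qquad n^{-1/4}\sqrt{\gamma_0p},\qquad\gamma_0^2p$$
with probability at least $ce^{-p/2}$. This probability exceeds $\delta$ when $p_0$ is large.

Let $S$ be a sum of $n$ uniform signs. For attainable $s\ge0$,
$$e^{-C(s+1)/n}\le\frac{\mathbb P[S=s+2]}{\mathbb P[S=s]}=\frac{n-s}{n+s+2}\le e^{-s/n},\tag{18}$$
where the lower bound requires $s\le n/2$.

**(1) The term $\sqrt{p/n}$.** Take $r(z,w)=(1-z)/2$ with $z$ a uniform sign. The gap is $S/(2n)$. We have $\mathbb P[0\le S\le2\sqrt n]\ge3/8$, and shifting this range by (18) gives $\mathbb P[S\ge c\sqrt{np}]\ge ce^{-p/2}$.

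**(2) The term $\gamma_0$.** Let $d=n^2$ and let $z$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. With probability at least $1/2$, the sample uses $n$ distinct coordinates. Put $\omega=n\gamma_0/2$ and
$$F(X)=\bigotimes_{j=1}^d(\cos\omega X_j,\ \sin\omega X_j).$$
Then $\langle F(X),F(X+h)\rangle=\prod_j\cos\omega h_j$. This gives $\|F\|=1$ and, on differentiating, $\|DF[h]\|=\omega\|h\|$ and $\|D^2F[h,h]\|\le\sqrt3\,\omega^2\|h\|^2$.

Let $B_{\pm e_j}$ be $\pm$ the matrix that exchanges the two coordinates of the $j$th tensor factor. When the sample coordinates are distinct, $\Xi=\sin\gamma_0\ge\gamma_0/2$. Lemma B.1 applies.

**(3) The term $n^{-1/4}\sqrt{\gamma_0p}$.** If this term is the largest, then $\gamma_0\sqrt n\ge1$. Hence $d=\lceil p\gamma_0\sqrt n\rceil$ satisfies $p\le d\le n$. Let $z$ be uniform on $\{\pm d^{-1/2}\}^d$. Since $\mathbb E\|X\|^2=1/n$ and $\mathbb E\|X\|^4\le3/n^2$, the Paley–Zygmund inequality gives $\mathbb P[\|X\|\ge1/(2\sqrt n)]\ge3/16$.

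Draw independent $g_1,\dots,g_m\sim N(0,I_d)$. Given $X\ne0$, the scores $Y_j=\langle g_j,X\rangle/\|X\|$ are i.i.d. standard normal. Use (17) with $t=\sqrt d$ and $h=p/(6\sqrt d)$, and the corresponding $m\le e^d$. The normal hazard rate is at most $3\sqrt d$ on $[t,t+h]$. A unique winner therefore occurs with probability at least $e^{-p/2}/4$.

By Gaussian concentration, all $\|g_j\|\le4\sqrt d$, except with probability $e^{-2d}$. For such $g_j$, the variable $\langle g_j,z\rangle$ is sub-Gaussian with a universal constant. Let $h_j(z)$ be $\langle g_j,z\rangle/C_1$ clipped to $[-1,1]$. The residual $\langle g_j,z\rangle-C_1h_j(z)$ is symmetric and bounded in absolute value by $\langle g_j,z\rangle^2/C_1$. Its sub-exponential norm is thus at most $C/C_1$. For a large universal $C_1$, Bernstein's inequality and $d\le n$ show that all $m$ empirical means of the residuals are at most $\frac14\sqrt{d/n}$, except with probability $e^{-2d}$.

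Since $d\ge p\ge p_0$, all these events hold together with probability at least $ce^{-p/2}$. Fix vectors $g_j$, of norm at most $4\sqrt d$, for which this remains true over the sample. Define
$$E_j=\{X:\langle g_j-g_l,X\rangle\ge h/(2\sqrt n)\text{ for all }l\ne j\}.$$
These sets are at mutual distance at least $h/(8\sqrt{nd})\ge1/(96n\gamma_0)$. On the event above, $X\in E_j$ for the winner $j$. Then (16) gives
$$\Xi\ge\frac{\sqrt{d/n}}{4C_1}\ge c\,n^{-1/4}\sqrt{\gamma_0p}.$$

**(4) The term $\gamma_0^2p$.** If this term is the largest, then $\gamma_0^{-2}\le\sqrt{np}$. Put $t=n\gamma_0^2p/20$ and $j_0=\lceil c_2\gamma_0^{-2}\rceil$, with $c_2$ a small universal constant. For large $p_0$, we have $\sqrt n\le t\le n/20$ and $5t+2j_0\le n/2$.

The upper bound in (18), applied $\lceil n/t\rceil\le2t$ times, gives $\mathbb P[S\ge5t]\le e^{-1}\mathbb P[S\ge t]$. Shifting the range $[t,5t]$ by the lower bound in (18) then gives
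$$\frac{\mathbb P[S\ge t+2j_0]}{\mathbb P[S\ge t]}\ge\tfrac12e^{-Cj_0(t+j_0)/n}\ge ce^{-p/2}.$$
The last step uses $j_0t/n\le(c_2p+1)/20$ and $j_0^2/n\le2c_2^2p+2$.

Take the distribution of part (2), and draw independent uniform $g_j\in\{\pm1\}^d$. Given a sample with distinct coordinates, the scores $Y_j=n\langle g_j,X\rangle$ are independent copies of $S$. By (17) with $h=2j_0$ and averaging, some fixed choice of the $g_j$ has a unique winner with probability at least $ce^{-p/2}$. Define
$$E_j=\{X\in n^{-1}\mathbb Z^d:\ n\langle g_j-g_l,X\rangle\ge2j_0\text{ for all }l\ne j\}.$$
If $X\in E_j$ and $X'\in E_l$ with $l\ne j$, then the integer vector $n(X-X')$ has $\ell_1$ norm at least $2j_0$. Its squared Euclidean norm is therefore also at least $2j_0$. Hence $\|X-X'\|\ge\sqrt{c_2}/(n\gamma_0)$. With $h_j(z)=\langle g_j,z\rangle$, (16) gives $\Xi\ge t/n=\gamma_0^2p/20$ whenever there is a unique winner. Lemma B.1 completes the proof. □
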